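# Conditions for Global Convergence of the Block Implicit Riemannian Trust-Region Eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Implicit Riemannian Trust-Region eigensolver of Baker, Absil and Gallivan is known to drive the gradient to zero when it computes one eigenpair. This paper analyzes the decoupled block version for $p$ eigenpairs, which is not a descent method. We prove R-linear convergence of the residuals to zero and of the Ritz values to eigenvalues, from every start, under any one of three conditions: the eigenvalues are simple; subspace acceleration retains the iterate and the update; or the radius satisfies $p^3\Delta^2\sqrt\chi\le 1/200$, where $\chi$ bounds the condition of the preconditioners relative to the mass matrix. The last two conditions also give iteration bounds independent of the dimension and of all eigenvalue gaps. A counterexample, whose preconditioners vary with the column and the iteration, shows that some condition is needed and that the order $\sqrt\chi$ is sharp.

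## 1 Introduction

Let $(A,B)$ be a pencil of real symmetric matrices of order $n$, where $B$ is positive definite. Denote its eigenvalues by $\lambda_1\le\dots\le\lambda_n$, and assume $L=\lambda_n-\lambda_1>0$. The invariant subspaces of dimension $p<n$ are the column spaces of the critical points of

$$f(Y)=\operatorname{tr}\left((Y^TBY)^{-1}Y^TAY\right),\qquad Y\in\mathbb R^{n\times p}\text{ of full rank}.$$

Baker, Absil and Gallivan [1] proposed the Implicit Riemannian Trust-Region (IRTR) method for minimizing $f$. It modifies the Riemannian trust-region method [2] by admitting exactly those steps whose ratio of actual to predicted decrease is at least a fixed $\rho'\in(0,1)$. Their main result [1, Theorem 4] is that the gradients tend to zero when $p=1$ and no subspace acceleration is used. For $p>1$, they impose the ratio constraint on each column separately, and they argue in outline that the theorem applies to each column. However, the Rayleigh–Ritz procedure mixes the columns between steps, and $f$ can increase.

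Later trust-region theory does not cover this situation. The general IRTR method [3] constrains the ratio of the whole step, and the methods analyzed in [4–6] test the whole step before accepting it. Among block eigensolvers, the global results of [7, 8] keep the previous Ritz vectors in the search space, which makes the Ritz values monotone. Trace minimization [9] and Riemannian steepest descent [10] are analyzed as descent methods, and the result for block Rayleigh quotient iteration in [11] is local. We know of no global convergence proof for the decoupled IRTR method without acceleration.

The present paper extends [1, Theorem 4] to blocks, with an R-linear rate and with no change to the algorithm. Let $\Delta^2=1/\rho'-1$, and let $\chi$ bound the condition of the preconditioners relative to $B$.

- For every $\rho'$, Cauchy decrease in each column suffices if none of the first $p-1$ Ritz values converges to a multiple eigenvalue. It also suffices if the acceleration subspace retains the iterate and the update (Theorem 8).
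- For every pencil, the unaccelerated method with truncated conjugate gradient (CG) steps converges if $p^3\Delta^2\sqrt\chi\le1/200$. The iteration bound involves neither $n$ nor any eigenvalue gap (Theorem 9). This is the main result. Its proof corrects $f$ by a potential built from the nuclear norm of the Hessian.
- For every $p\ge2$ and every $\rho'$, the unaccelerated method can fail with variable preconditioners satisfying $\chi=O((1-\rho')^{-2})$ (Theorem 10).

As in [1], convergence means convergence to criticality. We do not claim that the limiting eigenvalues are the leftmost ones.

Section 2 states the block method. Section 3 analyzes one step, Section 4 proves the convergence theorems, and Section 5 gives the counterexample.

## 2 Block Implicit Riemannian Trust-Region Method

### 2.1 The Algorithm

Let $Y=[y_1\dots y_p]$ satisfy $Y^TBY=I$ and $Y^TAY=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, with $\sigma_1\le\dots\le\sigma_p$. The residual is $R=[r_1\dots r_p]=AY-BY\Sigma=\frac12\nabla f(Y)$. Column $i$ has the Newton model

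$$m_i(s)=\sigma_i+2r_i^Ts+s^T(A-\sigma_iB)s,\qquad s\in\mathcal H_Y=\{s\in\mathbb R^n:Y^TBs=0\}.$$

Its performance ratio is $(1+s^TBs)^{-1}$ [1, (2)], so its implicit trust-region is the ball $\|s\|_B\le\Delta$.

**Algorithm 1 (Block IRTR [1])**

*Data:* $A$, $B$, $\rho'\in(0,1)$. *Input:* a subspace $\mathcal W_0$ of dimension at least $p$.

For $k=0,1,2,\dots$

1. Let $Y_k$ hold the $p$ leftmost Ritz vectors of $\mathcal W_k$.
2. For each $i$, compute $s_i\in\mathcal H_{Y_k}$ with $\|s_i\|_B\le\Delta$ that reduces $m_i$. Set $S_k=[s_1\dots s_p]$.
3. Without acceleration, set $\mathcal W_{k+1}=\operatorname{colsp}(Y_k+S_k)$. With acceleration, choose a subspace containing this one.

We omit the index $k$ when possible and mark the next iterate by $+$. Write $\delta_i=m_i(0)-m_i(s_i)$ and $\delta=\sum_i\delta_i$. Step 2 is normally performed by truncated CG [12], whose output we describe as follows.

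**Definition 1** *CG Step*

Apply CG to $m_i$ on $\mathcal H_Y$, starting from zero, with a symmetric positive definite preconditioner $M$. The *CG path* joins successive iterates by segments. If a search direction of nonpositive curvature is met, the path continues along it as a half-line. A *CG step* is a point $s_i$ of this path with $\|s_i\|_B\le\Delta$ that does not precede the Cauchy point, that is, the constrained minimizer along the first direction. If $r_i=0$, then $s_i=0$. The preconditioner has *condition at most $\chi$* if, for some $\mu>0$,

$$\mu\,u^TBu\le u^TMu\le\chi\mu\,u^TBu\qquad(u\in\mathcal H_Y).$$

The preconditioner may depend on $i$ and $k$. Without preconditioning one can take $\chi=\operatorname{cond}(B)$, which is $1$ for a standard eigenproblem.

Our convergence results allow any inner stopping rule that returns CG steps. The counterexample uses the *simultaneous rule* of [1, Section 3.2], which we read as follows. All columns with nonzero residual advance together. They stop after the first inner step in which some column reaches the boundary or follows nonpositive curvature to it. They also stop if the norm $\varrho_j$ of the block of inner residuals satisfies $\varrho_j\le\varrho_0\min\{\kappa,\varrho_0^\theta\}$, where $0<\kappa<1$ and $\theta>0$.

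The substitution $y\mapsto B^{1/2}y$ preserves the models, the CG paths and $\chi$. **From now on we take $B=I$.** For a general pencil, residual norms below are therefore those of $B^{-1/2}R$.

The Cauchy decrease hypothesis of [1, Theorem 4] implies, since gradients and Hessians are bounded, that for some $c>0$,

$$\delta_i\ge c\|r_i\|^2\qquad\text{for all }i\text{ and }k.\tag{1}$$

### 2.2 Difficulties with Decoupling

Complete $Y$ to an orthonormal basis in which

$$A=\begin{bmatrix}\Sigma&R^T\\R&C\end{bmatrix},\qquad C=\operatorname{diag}(c_1,\dots,c_{n-p}).$$

Here $R$ and $S$ are regarded as $(n-p)\times p$ matrices. The quadratic term of $m_i$ is given by $H_i=C-\sigma_iI$. Put

$$K_1=(I+S^TS)^{-1/2},\qquad K_2=(I+SS^T)^{-1/2},\qquad \hat S=SK_1=K_2S.$$

Then $K_1^2+\hat S^T\hat S=I$ and $K_2^2+\hat S\hat S^T=I$. The compressions of $A$ to $\operatorname{colsp}(Y+S)$ and to its orthogonal complement are

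$$\begin{aligned}\Sigma_+&=K_1(\Sigma+S^TR+R^TS+S^TCS)K_1,\\ C_+&=K_2(C-SR^T-RS^T+S\Sigma S^T)K_2.\end{aligned}\tag{2}$$

These matrices need not be diagonal.

For example, take $\Sigma=\operatorname{diag}(0,1)$, $C=\operatorname{diag}(0,2)$ and $r_i=-\epsilon u_i$, with $u_1=(1,0)^T$ and $u_2=(1,1)^T/\sqrt2$. Since $u_i^TH_iu_i=0$, unpreconditioned truncated CG returns $s_i=\Delta u_i$. As $\epsilon\downarrow0$,

$$f(Y+S)\to\frac{(1+\Delta^2)^2}{(1+\Delta^2)^2-\Delta^4/2}>1=f(Y).$$

So no choice of $\rho'$ makes the block method a descent method.

## 3 Analysis of a Block Step

This section bounds the possible increase of $f$ by the increase of a bounded potential. We write $|X|=(X^2)^{1/2}$ for symmetric $X$, and $\langle X,Z\rangle=\operatorname{tr}(X^TZ)$. We use the following standard facts on symmetric matrices [13], with eigenvalues in increasing order.

- (Löwner) If $X,Z\succeq0$ and $X^2\preceq Z^2$, then $X\preceq Z$.
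- (Cauchy) The number of eigenvalues of $A$ below any point exceeds that of $C$ by an integer in $[0,p]$.
- (Schur) The sum of the $j$ smallest eigenvalues is at most the sum of any $j$ diagonal entries.
- (Lidskii–Mirsky) $\sum_i|\lambda_i(X)-\lambda_i(Z)|\le\operatorname{tr}|X-Z|$.

The first theorem collects the properties of CG that we need. Its polynomial majorant follows the Chebyshev–Markov–Stieltjes technique [14], which is also used in the regularization theory of CG [15].

**Theorem 2** *CG Step Estimate*

*Let $s_i$ be a CG step for a preconditioner of condition at most $\chi$. Then $|s_i^TH_is_i|\le\delta_i$, and there is $\omega_i>0$ such that*

$$\omega_i\|s_i\|^2\le\sqrt\chi\,\delta_i,\qquad r_i^T(|H_i|+\omega_iI)^{-1}r_i\le\sqrt\chi\,\delta_i.\tag{3}$$

*Moreover, (1) holds with $1/c=L\max\{\chi,\sqrt\chi/\Delta\}$.*

*Proof.* Drop the index $i$ and assume $r\ne0$. First let $M=I$. Write $s=s^j+\tau d^j$ with $\tau>0$, where $s^j$ and $d^j$ are a CG iterate and its search direction. The residual $q=r+Hs^j$ is orthogonal to $d^0,\dots,d^{j-1}$. It satisfies $q^Td^j=-\|q\|^2$ and $\tau(d^j)^THd^j\le\|q\|^2$.

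Choose $\beta\ge0$ so that $H'=H+\beta qq^T$ satisfies $\tau(d^j)^TH'd^j=\|q\|^2$. CG applied to $H'$ generates the same directions $d^0,\dots,d^j$, all of positive curvature, and its next iterate is $s$. Hence the compression $T$ of $H'$ to $\operatorname{span}(r,\dots,H^jr)$ is positive definite, and $Ts=-r$. Let $t_0\le\dots\le t_j$ be its eigenvalues, and put

$$a=-r^Ts=s^TTs=r^TT^{-1}r.$$

Then $a\ge t_0\|s\|^2$ and $s^THs\le a$. Since $\delta=2a-s^THs$, we get $0<a\le\delta$ and $|s^THs|\le\delta$.

Consider the polynomial of degree $2j$

$$P(x)=\frac{1-(1-x/t_0)\pi(x)^2}{x},\qquad \pi(x)=\prod_{l=1}^j(1-x/t_l).$$

For $x\ge t_0$ we have $P(x)\ge1/x$. For $x<t_0$ we have

$$P(x)-1/t_0=(1-x/t_0)(1-\pi(x)^2)/x\ge0.$$

Thus $P(x)\ge(|x|+t_0)^{-1}$ on $\mathbb R$, and $P(T)=T^{-1}$. Also $T^lr=H^lr$ for $l\le j$, so $r^TT^lr=r^TH^lr$ for $l\le2j$. Therefore

$$a=r^TP(H)r\ge r^T(|H|+t_0I)^{-1}r.$$

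For general $M$, scale so that $I\preceq M\preceq\chi I$ on $\mathcal H_Y$. Apply the above to $M^{-1/2}HM^{-1/2}$, $M^{-1/2}r$ and $M^{1/2}s$. With $X=M^{1/2}|M^{-1/2}HM^{-1/2}|M^{1/2}$, this gives

$$t_0\,s^TMs\le\delta,\qquad r^T(X+t_0M)^{-1}r\le\delta.$$

Now $\chi^{-1}X^2\preceq XM^{-1}X=HM^{-1}H\preceq H^2$, so $X\preceq\sqrt\chi\,|H|$. This proves (3) with $\omega=\sqrt\chi\,t_0$.

Finally, the unit vector $u$ along $-M^{-1}r$ has $-r^Tu\ge g:=\|r\|/\sqrt\chi$ and $u^THu\le L$. The Cauchy point therefore reduces the model by at least $g\min\{\Delta,g/L\}$. The model decreases along the CG path, and $\|r\|\le L$, so the last claim follows. □

For the rest of this section we assume CG steps with preconditioners of condition at most $\chi$, no acceleration, $p\ge2$, and

$$p^3\Delta^2\sqrt\chi\le1/200.\tag{4}$$

Put $\eta=p\Delta^2$ and $b=\sqrt\chi\,\delta$. Then $\|S\|_2^2\le\eta\le1/(200p^2)\le1/800$ and $\delta\le b$.

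Each row and column of the matrices in (2) is labelled by a diagonal entry of $\Sigma$ or of $C$. For a matrix $X$ with row labels $\alpha_j$ and column labels $\beta_l$, let $X(t)_{jl}=e^{\mathrm it(\alpha_j-\beta_l)}X_{jl}$, and define

$$[\![X]\!]^2=\sum_{j,l}|\alpha_j-\beta_l|X_{jl}^2=\frac1{2\pi}\int_{\mathbb R}\|X(t)-X\|_F^2\,\frac{dt}{t^2}.$$

This is a matrix form of the classical $H^{1/2}$ seminorm. It vanishes on diagonal matrices with equal row and column labels. Since $(XZ)(t)=X(t)Z(t)$, it satisfies the product rule

$$[\![XZ]\!]\le\|X\|_2[\![Z]\!]+[\![X]\!]\,\|Z\|_2.$$

For Hermitian $X$ and $X'$, expansion in the two eigenbases gives $\|\psi(X)-\psi(X')\|_F\le\operatorname{Lip}(\psi)\|X-X'\|_F$. Hence $[\![\psi(X)]\!]\le\operatorname{Lip}(\psi)[\![X]\!]$ for $X=S^TS$ and $X=SS^T$.

Set $\nu=[\![S]\!]$, so that $\nu^2=\sum_is_i^T|H_i|s_i$. The function $(1+x)^{-1/2}$ is $\frac12$-Lipschitz on $[0,\infty)$. The two rules give, for $l=1,2$,

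$$\|K_l-I\|_2\le\eta/2,\qquad[\![K_l]\!]\le\sqrt\eta\,\nu,\qquad[\![\hat S-S]\!]\le\tfrac32\eta\nu.\tag{5}$$

By the Cauchy–Schwarz inequality,

$$\sum_i|\hat s_i^TH_i\hat s_i-s_i^TH_is_i|\le[\![\hat S-S]\!]\,[\![\hat S+S]\!]\le3.1\,\eta\nu^2.\tag{6}$$

Suppose the columns of an $(n-p)\times p$ matrix $Z$ satisfy $\|z_i\|\le\alpha\|s_i\|$. Then (3) and the Cauchy–Schwarz inequality in the norms defined by $|H_i|+\omega_iI$ give

$$|\langle R,Z\rangle|\le\sqrt b\,\bigl([\![Z]\!]^2+\alpha^2b\bigr)^{1/2}\le\sqrt b\,[\![Z]\!]+\alpha b.\tag{7}$$

The next theorem measures the error caused by decoupling.

**Theorem 3** *Change of the Diagonal*

$$\sum_i|(\Sigma_+)_{ii}-\sigma_i+\delta_i|\le8\eta(\nu^2+b).$$

*Proof.* By (2) and $K_1^2+\hat S^T\hat S=I$,

$$(\Sigma_+)_{ii}-\sigma_i=\sum_j(K_1)_{ji}^2(\sigma_j-\sigma_i)+\hat s_i^TH_i\hat s_i+2(\hat S^TRK_1)_{ii}.$$

Also $\delta_i=-s_i^TH_is_i-2r_i^Ts_i$. Let $E$ be the diagonal matrix of the signs of the terms to be bounded. By (5) and (6), the sum in the theorem is at most

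$$\eta\nu^2+3.1\,\eta\nu^2+2\langle R,Z\rangle,\qquad Z=\hat SEK_1-SE=(\hat S-S)E+\hat SE(K_1-I).$$

The product rule and (5) give $[\![Z]\!]\le3.1\,\eta\nu$. Column $i$ of $K_1-I$ has norm at most $\frac12\|S^Ts_i\|\le\frac12\sqrt\eta\,\|s_i\|$, and $\|\hat s_i-s_i\|\le\frac12\eta\|s_i\|$. So $\|z_i\|\le\eta\|s_i\|$, and (7) yields

$$2\langle R,Z\rangle\le6.2\,\eta\nu\sqrt b+2\eta b\le3.1\,\eta\nu^2+5.1\,\eta b.$$

Adding the bounds proves the claim. □

The quantity $\nu^2$ is not controlled by $\delta$, as the example of Section 2.2 shows. We recover it from the motion of the spectrum of $C$.

**Theorem 4** *Change of the Complement*

*For every real $x$,*

$$\operatorname{tr}|C-xI|-\operatorname{tr}|C_+-xI|\ge\sum_i\hat s_i^T\bigl(|C-xI|-|\sigma_i-x|I\bigr)\hat s_i-2.01(\nu\sqrt b+b).$$

*Proof.* Let $D=C-xI=J|D|$, where $J$ is diagonal with entries $\pm1$. Choose a symmetric orthogonal $U$ with $U(C_+-xI)=|C_+-xI|$, and put $Z=K_2UK_2$. By (2),

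$$\operatorname{tr}|C_+-xI|=\operatorname{tr}(ZD)+\sum_i(\sigma_i-x)\hat s_i^TU\hat s_i-2\langle R,ZS\rangle.\tag{8}$$

The middle term is at most $\sum_i|\sigma_i-x|\,\|\hat s_i\|^2$. For the first term, let $\xi=\|(UK_2-K_2J)|D|^{1/2}\|_F$. Expanding $\xi^2$ gives

$$\operatorname{tr}(ZD)=\operatorname{tr}(K_2^2|D|)-\tfrac12\xi^2=\operatorname{tr}|D|-\sum_i\hat s_i^T|D|\hat s_i-\tfrac12\xi^2.$$

To treat the last term, we bound $[\![Z]\!]$. Since $Z-K_2^2J=K_2(UK_2-K_2J)$, we have $\|(Z-K_2^2J)|D|^{1/2}\|_F\le\xi$. Order the indices so that $|c_l-x|$ is nondecreasing. Then $|c_j-c_l|\le2|c_l-x|$ for $j<l$. The matrices $Z$ and $K_2^2$ are symmetric, so the triangle inequality on the entries above the diagonal gives

$$[\![Z]\!]/\sqrt2\le\sqrt2\,\xi+[\![K_2^2]\!]/\sqrt2.$$

Hence $[\![Z]\!]\le2\xi+2\sqrt\eta\,\nu$. As $\|Z\|_2\le1$, the product rule gives $[\![ZS]\!]\le(1+2\eta)\nu+2\sqrt\eta\,\xi$. By (7),

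$$2|\langle R,ZS\rangle|\le(2+4\eta)\nu\sqrt b+4\sqrt{\eta b}\,\xi+2b.$$

Insert these bounds in (8), and use $4\sqrt{\eta b}\,\xi-\frac12\xi^2\le8\eta b$ and $\eta\le1/800$. □

We will apply Theorem 4 at $x=\sigma_1,\dots,\sigma_p$. These points move during the step, and the second term of the following potential compensates for their motion.

**Definition 5** *Potential*

Let $\phi_Y(x)=\operatorname{tr}|A-xI|-\operatorname{tr}|C-xI|$. Let $\Gamma(\sigma)=\sum_{i<j}(\sigma_j-\sigma_i)=\sum_iw_i\sigma_i$, where $w_i=2i-p-1$. The *potential* is

$$\Psi(Y)=\sum_{j=1}^p\phi_Y(\sigma_j)+p\,\Gamma(\sigma).$$

By Cauchy interlacing, the slopes of $\phi_Y$ lie in $[-p,p]$. Compression does not increase the nuclear norm, so $\phi_Y\ge0$. Since $\phi_Y(\lambda_1)=f(Y)-p\lambda_1\le pL$, we have $\phi_Y\le2pL$ on $[\lambda_1,\lambda_n]$. Thus

$$0\le\Psi\le2p^2L+\tfrac12p^3L\le\tfrac32p^3L.\tag{9}$$

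**Theorem 6** *Potential Increase*

*Let $\sigma^+$ be the ordered eigenvalues of $\Sigma_+$, and let $e=\delta+8\eta(\nu^2+b)$. Then*

$$\|\sigma^+-\sigma\|_1\le pe+\Gamma(\sigma^+)-\Gamma(\sigma),\tag{10}$$

$$\Psi(Y_+)-\Psi(Y)\ge\tfrac12\nu^2-5p^2b.\tag{11}$$

*Proof.* Replace the diagonal of $\Sigma_+$ by $\sigma$, and let $\sigma'$ be the ordered eigenvalues of the resulting matrix. Theorem 3 and the Lidskii–Mirsky inequality give $\|\sigma^+-\sigma'\|_1\le e$. By Schur's inequality, $g_j=\sum_{i\le j}(\sigma_i-\sigma_i')\ge0$, and $g_0=g_p=0$. Summation by parts gives

$$\|\sigma'-\sigma\|_1=\sum_j|g_j-g_{j-1}|\le2\sum_jg_j=\Gamma(\sigma')-\Gamma(\sigma).$$

Since $\Gamma(\sigma')\le\Gamma(\sigma^+)+(p-1)e$, (10) follows.

The function $\phi_{Y_+}$ is $p$-Lipschitz, so (10) implies

$$\Psi(Y_+)-\Psi(Y)\ge\sum_j\bigl(\phi_{Y_+}(\sigma_j)-\phi_Y(\sigma_j)\bigr)-p^2e.$$

We bound each summand by Theorem 4. For real $t$, separating the terms $j<i$, $j=i$ and $j>i$ shows that

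$$\sum_j\bigl(|t-\sigma_j|-|\sigma_i-\sigma_j|\bigr)\ge|t-\sigma_i|+w_i(t-\sigma_i).$$

Consequently,

$$\Psi(Y_+)-\Psi(Y)\ge[\![\hat S]\!]^2+\sum_iw_i\hat s_i^TH_i\hat s_i-2.01p(\nu\sqrt b+b)-p^2e.$$

By (5), $[\![\hat S]\!]^2\ge(1-3\eta)\nu^2$. By Theorem 2 and (6), the sum over $i$ is at least $-p(\delta+3.1\eta\nu^2)$. Using $\delta\le b$, $p\ge2$ and $p^2\eta\le1/200$, we obtain

$$\Psi(Y_+)-\Psi(Y)\ge0.94\,\nu^2-2.01p\,\nu\sqrt b-2.6p^2b.$$

The inequality $2.01p\,\nu\sqrt b\le0.44\,\nu^2+2.3p^2b$ now gives (11). □

## 4 Analysis of Convergence

We say that Algorithm 1 *converges R-linearly* if, for some $q<1$, we have $\|R_k\|_F=O(q^k)$ and each Ritz value tends to an eigenvalue with error $O(q^k)$. The rate $q$ may depend on the problem and on the run. Let $\gamma$ be the smallest distance between distinct eigenvalues.

We use an elementary observation. Suppose that $x_k\ge0$, that $a_k\to a$, and that for some $c'>0$ and $q<1$,

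$$a_k-a_{k+1}\ge c'x_k-O(q^k),\qquad|a_k-a|=O(x_k).\tag{12}$$

Then the tails $t_k=\sum_{l\ge k}x_l$ satisfy $t_k\le c''(t_k-t_{k+1})+O(q^k)$ for some $c''>1$. Hence $t_k$ and $x_k$ decay geometrically.

**Theorem 7** *Linear Rate*

*Let $h(Y)$ be a Lipschitz function of the ordered eigenvalues of $\Sigma$ and of $C$. If $h(Y_k)-h(Y_{k+1})\ge c'\|R_k\|_F^2$ for some $c'>0$ and all $k$, then $\|R_k\|_F$ decays geometrically.*

*Proof.* The function $h$ is bounded, so $h(Y_k)$ converges and $R_k\to0$. Let $P=YY^T$, and let $P_0$ be its block diagonal part with respect to the eigenspaces of $A$. Then

$$\|P-P_0\|_F\le\|AP-PA\|_F/\gamma=\sqrt2\,\|R\|_F/\gamma.$$

For small $R$, rounding the eigenvalues of $P_0$ to $0$ or $1$ gives a projector of rank $p$ that commutes with $A$ and lies within $O(\|R\|_F)$ of $P$. So $\operatorname{colsp}(Y)$ is reached from an invariant subspace by a step of norm $O(\|R\|_F)$.

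Apply (2) at that subspace, where the residual is zero. It shows that $h(Y)$ is within $O(\|R\|_F^2)$ of the value of $h$ there. Only finitely many such values exist, so $|h(Y_k)-\lim_lh(Y_l)|=O(\|R_k\|_F^2)$. Now (12) applies. □

The first convergence theorem requires only Cauchy decrease. Part (a) is proved one column at a time, a strategy used for a different eigensolver in [16]. Part (b) is close in spirit to [7].

**Theorem 8** *Global Convergence for Every $\rho'$*

*Let $p\ge1$ and $\rho'\in(0,1)$, and suppose the steps satisfy (1). Algorithm 1 converges R-linearly in each of the following cases.*

*(a) None of $\sigma_1,\dots,\sigma_{p-1}$ converges to a multiple eigenvalue. This holds for every start if $p=1$ or if the eigenvalues are simple. Acceleration is optional.*

*(b) $\mathcal W_{k+1}\supseteq\operatorname{colsp}[Y_k\ \ S_k]$ for all $k$. In this case $\sum_k\|R_k\|_F^2\le(1+p\Delta^2)pL/c$.*

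*Proof.* (a) The vector $z=y_i+s_i$ lies in $\mathcal W_{k+1}$, and $z^T(A-\sigma_iI)z=-\delta_i$. Expanding $z$ in a full Ritz basis of $\mathcal W_{k+1}$ gives

$$(\sigma_i-\sigma_i^+)\|z\|^2-\delta_i=z^T(A-\sigma_i^+I)z\ge-L\sum_{l<i}(z^Ty_l^+)^2.$$

For $l<i$, $z$ is orthogonal to $y_l$, so $|z^Ty_l^+|\le\|z\|\sin\angle(y_l,y_l^+)$. Since $\|z\|^2\le1/\rho'$,

$$\sigma_i-\sigma_i^+\ge\rho'c\|r_i\|^2-L\sum_{l<i}\sin^2\angle(y_l,y_l^+).\tag{13}$$

Assume inductively that for each $l<i$ the line spanned by $y_l$ converges geometrically. The last sum in (13) then decays geometrically. Since $\sigma_i$ is bounded, it converges and $r_i\to0$. Its limit $\lambda$ is an eigenvalue, because $\sigma_i$ is within $\|r_i\|$ of the spectrum.

For large $k$, the component $y'$ of $y_i$ orthogonal to the eigenspace of $\lambda$ satisfies $\|y'\|\le2\|r_i\|/\gamma$, and $|\sigma_i-\lambda|\le L\|y'\|^2$. By (12), the quantities $r_i$, $y'$ and $\sigma_i-\lambda$ decay geometrically. If $i<p$, then $\lambda$ is simple, so the line spanned by $y_i$ converges geometrically. This completes the induction.

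(b) Choose an orthogonal $V$ such that the columns $\tilde s_l$ of $SV$ are mutually orthogonal. Let $\tilde y_l$ be the columns of $YV$, and put

$$d_l=\|\tilde s_l\|^2\tilde y_l^TA\tilde y_l-2\tilde s_l^TA\tilde y_l-\tilde s_l^TA\tilde s_l.$$

Invariance of the trace gives $\sum_ld_l=\delta$. Replace $\tilde y_l$ by $\tilde y_l+\tilde s_l$ exactly when $d_l>0$. The resulting vectors are orthogonal and lie in $\mathcal W_{k+1}$. Each replacement lowers a Rayleigh quotient by $d_l/(1+\|\tilde s_l\|^2)$. The leftmost Ritz vectors minimize $f$ within $\mathcal W_{k+1}$, so

$$f(Y)-f(Y_+)\ge\delta/(1+p\Delta^2).$$

Summation gives the stated bound, and Theorem 7 applies with $h=f$. Each Ritz value is nonincreasing and lies within $\|R\|_F$ of the spectrum. It therefore converges geometrically to an eigenvalue. □

For $p=1$, part (a) contains [1, Theorem 4] and adds both a rate and acceleration. The main theorem needs neither acceleration nor any assumption on the spectrum.

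**Theorem 9** *Global Convergence for Every Pencil*

*Let $p\ge2$. Run Algorithm 1 without acceleration, using CG steps with preconditioners of condition at most $\chi$. Suppose that*

$$\frac{1-\rho'}{\rho'}\le\frac1{200\,p^3\sqrt\chi}.$$

*Then the algorithm converges R-linearly from every initial subspace, and each Ritz value has finite total variation. Moreover,*

$$\sum_{k=0}^\infty\|R_k\|_F^2\le3pL^2\max\{\chi,\sqrt\chi/\Delta\}.\tag{14}$$

*Proof.* The hypothesis is (4). Theorem 3 and (11) give

$$\begin{aligned}f(Y_+)-f(Y)&\le-\delta+8\eta(\nu^2+b)\\&\le-\delta+16\eta\bigl(\Psi(Y_+)-\Psi(Y)\bigr)+8\eta(10p^2+1)\sqrt\chi\,\delta.\end{aligned}$$

The last term is at most $82p^2\eta\sqrt\chi\,\delta\le\delta/2$. Hence $h=f-16\eta\Psi$ satisfies

$$h(Y)-h(Y_+)\ge\delta/2.$$

The range of $f$ has length at most $pL$. By (9) and (4), that of $16\eta\Psi$ has length at most $0.12pL$. So the values of $\delta$ sum to at most $3pL$ over all iterations. The last claim of Theorem 2 gives (14), and Theorem 7 gives geometric decay of the residuals.

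By (9) and (11), the values of $\nu^2$ are summable, and hence so are those of $e$. Summing (10) shows that the Ritz values have finite total variation. They converge and lie within $\|R_k\|_F$ of the spectrum, so they converge geometrically to eigenvalues. □

By (14), at most $3p\max\{\chi,\sqrt\chi/\Delta\}\,\epsilon^{-2}$ iterates have $\|R_k\|_F>\epsilon L$. This count is independent of $n$, of the eigenvalue gaps and of the inner stopping rule. For an unpreconditioned standard problem, the restriction on $\rho'$ depends only on $p$. A preconditioner close to $A$ may have large $\chi$, and Theorem 8 is then the more useful result.

## 5 A Counterexample

At a multiple eigenvalue, the first column can keep taking full steps almost inside the eigenspace. Reorthogonalization can then cancel all progress of the second column.

**Theorem 10** *Failure of Convergence*

*There is an absolute constant $c_0$ with the following property. Let $p\ge2$, $\rho',\kappa\in(0,1)$ and $\theta>0$. There exist a symmetric $A$ of order $p+6$, with $B=I$, an initial subspace, and preconditioners of condition at most $c_0(1-\rho')^{-2}$, depending on the column and the iteration, for which Algorithm 1 without acceleration and with the simultaneous stopping rule keeps $\|r_2\|$ equal to a positive constant.*

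*Proof.* It suffices to treat $p=2$. For larger $p$, append a diagonal block $2I_{p-2}$ to the matrix below and include its eigenvectors in $Y$. Those columns never move.

Put $\varepsilon=1-\rho'$ and $x=\sqrt{\varepsilon/10}$. Let $A$ have eigenvalues $-1,0,1$, with orthonormal eigenbases $(w,u,w')$, $(e,v)$ and $(g,g',h)$, respectively. Consider an iterate of the form

$$y_1=\cos\beta\;w+\sin\beta\;e,\qquad y_2=\sqrt{1-2x^2}\;v+x(u+g),\qquad0<\beta\le\beta_0,\tag{15}$$

where $\beta_0$ is sufficiently small in terms of $\rho'$. These are Ritz vectors, with $\sigma_1=-\cos^2\beta$, $\sigma_2=0$ and $r_2=x(g-u)$. We construct a step that returns an iterate of the same form, for new eigenbases.

*First column.* Let $t=\tan\beta$ and $q=-\sin\beta\;w+\cos\beta\;e$. The plane spanned by $(q,w')$ contains $r_1$ and is invariant under $H_1$. In this basis, after division by $\cos^2\beta$,

$$r_1=(t,0)^T,\qquad H_1=\operatorname{diag}(1-t^2,-t^2).$$

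Take $M^{-1}=\begin{bmatrix}1&1\\1&2\end{bmatrix}$ on this plane and the identity on its complement. Its condition is less than $7$. The first CG iterate is $-t(1-2t^2)^{-1}(1,1)^T$, which is interior. The second direction is a positive multiple of $-(t^2,1-t^2)^T$, and it has negative curvature. Therefore

$$s_1=-\frac t{1-2t^2}\begin{bmatrix}1\\1\end{bmatrix}-\tau\begin{bmatrix}t^2\\1-t^2\end{bmatrix},\qquad\tau>0,\qquad\|s_1\|=\Delta.$$

The $e$-component of $y_1+s_1$ equals $-t^2\cos\beta\,\bigl(\tau+2t/(1-2t^2)\bigr)$. It is negative and $O(t^2)$. Hence

$$y_1^+:=\sqrt{\rho'}\,(y_1+s_1)=\cos\beta^+\,w^++\sin\beta^+\,(-e),$$

with $0<\beta^+\le\beta$ and a unit vector $w^+\in\operatorname{span}(w,w')$.

Let $\tilde u$ be a unit vector of $\operatorname{span}(w,w')$ orthogonal to $w^+$, and put $\zeta=y_1^T\tilde u$. Expand $y_1$ in the orthonormal vectors $y_1^+$, $\tilde u$ and $\sin\beta^+w^++\cos\beta^+e$. Since $y_1^Ty_1^+=\sqrt{\rho'}$, we find $\varepsilon-4\sin^2\beta\le\zeta^2\le\varepsilon$. For small $\beta_0$, it follows that $\ell:=\zeta^2\cos^2\beta^+\in[\varepsilon/2,\varepsilon]$.

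*Second column.* For $\omega\in[-1,\sqrt\varepsilon]$, define

$$u^+=\sqrt\varepsilon\,u+\sqrt{\rho'}\,\tilde u,\qquad g^+=\omega g+\sqrt{1-\omega^2}\,g',$$

$$y_2^+=\sqrt{1-2x^2}\,v+x(u^++g^+).$$

The pair $(y_1^+,y_2^+)$ has the form (15). Also

$$\mu:=y_2^Ty_2^+=1-2x^2+x^2(\sqrt\varepsilon+\omega)\in[1-0.4\varepsilon,1].$$

The product $(\sqrt\varepsilon-\omega)\mu$ vanishes at $\omega=\sqrt\varepsilon$ and exceeds $\varepsilon$ at $\omega=-1$. Choose $\omega$ so that it equals $\ell$, and set

$$z=(y_2^+-x\zeta y_1^+)/\mu,\qquad s_2=z-y_2.$$

Then $y_1^Tz=0$ and $y_2^Tz=1$. So $s_2\in\mathcal H_Y$, and $\operatorname{colsp}(Y+S)=\operatorname{span}(y_1^+,y_2^+)$. Furthermore,

$$\|s_2\|^2=\frac{1+x^2\zeta^2}{\mu^2}-1\le\frac{0.9\varepsilon}{1-0.8\varepsilon}<\Delta^2.$$

Put $\alpha=x^2\ell/\mu^2\in[\varepsilon^2/20,\varepsilon^2]$. Direct calculation gives $r_2^Ts_2=x^2(\omega-\sqrt\varepsilon)/\mu=-\alpha$ and $z^TAz=-\alpha$. Hence $s_2^TH_2s_2=\alpha$.

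*Realization of $s_2$ by CG.* The vector $h$ lies in $\mathcal H_Y$, is orthogonal to $r_2$ and $s_2$, and satisfies $H_2h=h$. Thus

$$m_2(a_1s_2+a_2h)=\alpha(a_1^2-2a_1)+a_2^2.$$

On this plane the model is strictly convex, with minimizer $s_2$. Let $d=s_2+\sqrt\alpha\,h$ and $\hat d=d/\|d\|$. Let $\Pi$ be the orthogonal projector in $\mathcal H_Y$ onto the complement of $\operatorname{span}(r_2,H_2d)$, and take

$$M^{-1}=\hat d\hat d^T+hh^T+\Pi.$$

To bound its condition, let $\xi=a_1r_2+a_2H_2d$. Then $h^T\xi=a_2\sqrt\alpha$ and $d^T\xi=\alpha(2a_2-a_1)$. The norms of $r_2$, $d$ and $H_2d$ are $O(\sqrt\varepsilon)$, and $\alpha\ge\varepsilon^2/20$. Solving for $a_1$ and $a_2$ gives

$$\|\xi\|=O(\varepsilon^{-1})\bigl(|\hat d^T\xi|+|h^T\xi|\bigr).$$

For an arbitrary $\xi\in\mathcal H_Y$, apply this to $\xi-\Pi\xi$ to obtain $\|\xi\|^2=O(\varepsilon^{-2})\,\xi^TM^{-1}\xi$. These implied constants are absolute, and $\|M^{-1}\|_2\le3$. So $M$ is positive definite, with condition $O(\varepsilon^{-2})$.

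The first CG direction is a positive multiple of $d$, and the first iterate is $d/2$, which is interior. Its residual $r'=r_2+H_2d/2$ satisfies $M^{-1}r'=\frac12\sqrt\alpha\,h$. The first two directions therefore span the plane above, and the second iterate is $s_2$.

*Stopping.* After one inner step, the ratio $\varrho_1/\varrho_0$ is bounded below independently of $k$, because $h^Tr'=\sqrt\alpha/2$. Multiplying $A$ by a small positive constant preserves this ratio and all iterates, while making $\varrho_0^\theta$ uniformly small. The residual test then fails after the first step. Both columns take exactly two inner steps, and the construction repeats indefinitely. □

All steps in this example satisfy (1), by Theorem 2. The hypothesis on multiple eigenvalues in Theorem 8(a) therefore cannot be removed, and columnwise Cauchy decrease alone does not justify the outline in [1]. Letting $\rho'\to1$ shows that, for fixed $p$, the factor $\sqrt\chi$ in the hypothesis of Theorem 9 cannot be replaced by any function of order $o(\sqrt\chi)$.

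## 6 Conclusion

The global convergence theorem for IRTR extends to the decoupled block method, with an R-linear rate, if the eigenvalues are simple, if acceleration retains the iterate and the update, or if CG steps are used with $p^3\Delta^2\sqrt\chi\le1/200$. The last condition has the optimal order in $\chi$ when preconditioners may vary with the column and the iteration. We have not optimized its dependence on $p$. It remains open whether failure can occur with a single fixed preconditioner.
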